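\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\Rf}{\mathbb{R}}
\newcommand{\lieg}{\mathfrak{g}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\inv}{^{-1}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\SO}{\mathrm{SO}}
\newcommand{\SE}{\mathrm{SE}}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\Log}{Log}
\DeclareMathOperator{\diag}{diag}
\allowdisplaybreaks

\begin{document}

\title{Sharp Convergence Radii of Invariant Extended Kalman Filters With and Without Covariance Reset}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the covariance reset affects the region of convergence of extended Kalman filters (EKFs) on matrix Lie groups. For bounded group-affine dynamics and noise-free data, we study the largest initial error from which a filter converges for every time-varying tuning with covariances between $\sigma^2I$ and $I$. With group-valued measurements, this radius is of exact order $\sigma$ for the invariant EKF on every nonabelian group. The full-order reset, which makes the left- and right-invariant filters equivalent, raises it to exact order $\sqrt\sigma$. The only exceptions are the nilpotent groups of class at most two, where the radius with reset stays bounded away from zero. We also classify the groups on which another equivariant retraction and reset can beat $\sqrt\sigma$. The groups $\SE(3)$ and $\SE_2(3)$ are not among them, so there the full-order reset is optimal in order within this family of filters. For bounded, uniformly observable invariant vector measurements, the $\sqrt\sigma$ guarantee holds if the output Jacobian is evaluated at a midpoint, and it can fail otherwise.
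\end{abstract}

\section{Introduction}

Extended Kalman filters (EKFs) on matrix Lie groups are widely used in attitude estimation and aided inertial navigation. Such a filter keeps an estimate on the group and a covariance on the Lie algebra. A measurement update moves the estimate, and with it the chart in which the covariance is expressed. The designer must decide whether to transform the covariance accordingly. This transformation is the \emph{covariance reset}.

The invariant EKF (IEKF) of Barrau and Bonnabel applies no reset. For group-affine systems, it converges locally about any trajectory whose linearization meets the classical observability and controllability conditions \cite[Thm.~4]{BB17}. The filters of \cite{Bourmaud,Gill} instead transform the covariance by the group Jacobian. Maurer \emph{et al.} \cite{Maurer} call the resulting filter the LEKF. They prove that this full-order reset makes its left- and right-invariant versions identical, a result obtained in parallel by Ge \emph{et al.} \cite{Ge}. In the simulations of both papers, the reset helps in the long run, while the IEKF can have the better transient. What the reset does to the convergence theory of the IEKF is posed as an open problem in \cite{Maurer}.

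A qualitative answer cannot decide between the filters. Local stability arguments in the style of \cite{Song,Reif} tolerate any smooth reset, as we confirm below. The filters differ in the \emph{size} of the region of convergence when the covariance is ill-conditioned, as happens when sensors of very different precision are fused. The closest earlier result is that of Reynolds \cite{Reynolds}, who combined a reset with a modified output matrix to obtain a convergence guarantee for attitude estimation. Global observers based on linear embeddings \cite{Liu} use a larger state and do not address the reset. We know of no earlier sharp estimate of the region of convergence of either filter.

We measure conditioning by a number $\sigma$ such that all tuning covariances lie between $\sigma^2I$ and $I$. The radius $R(\sigma)$ is the largest initial error from which the filter converges, on noise-free data, for all such tunings. The contributions are threefold.

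First, for bounded, uniformly observable group-affine systems, every reset gives exponential convergence with $R\gtrsim\sigma$. If the outputs are linearized with a cubic error, the full-order reset gives $R\gtrsim\sqrt\sigma$.

Second, these exponents are sharp for every bounded group-affine system with group-valued measurements. The IEKF has $R\asymp\sigma$ on every nonabelian group. The LEKF has $R\asymp\sqrt\sigma$, unless the Lie algebra is nilpotent of class at most two, in which case $R\gtrsim1$.

Third, we allow every equivariant retraction and every reset, again with group-valued measurements. If the Lie algebra is the trace-free part of an associative algebra, some filter has $R\gtrsim1$ for dynamics given by left and right translations. Otherwise, every filter in the family has $R\lesssim\sqrt\sigma$. The pose and navigation groups $\SE_q(3)$, $q\ge1$, are of the second kind.

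Section~\ref{sec:prelim} collects preliminaries, and Section~\ref{sec:filter} states the filter and the assumptions. Sections~\ref{sec:lower} and~\ref{sec:upper} bound the radius from below and above. Section~\ref{sec:class} contains the main theorems. Section~\ref{sec:case} treats vector measurements and an example with constant tuning, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}
Let $G$ be a connected matrix Lie group of dimension $n\ge2$. We identify its Lie algebra $\lieg$ with $\Rf^n$, write $x^\wedge$ for the matrix of $x$, and set $[x,y]=\ad_xy$. The Euclidean and operator norms are denoted by $|\cdot|$, and $\|x\|_P^2:=x\tp P\inv x$. We write $f\lesssim h$ if $f$ is at most a constant times $h$, and $f\asymp h$ if also $h\lesssim f$. Implied constants never depend on $\sigma$, on time or on the tuning. The group $\SE_q(3)$ is $\SO(3)\ltimes(\Rf^3)^q$.

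\subsection{Retractions and Resets}
A \emph{retraction} is a map $\rho=\exp\circ\,\psi$ defined near $0$. Here $\psi(\zeta)=\zeta+\bigO(|\zeta|^2)$ is a convergent power series whose homogeneous terms commute with every $\Ad_h$. Examples are $\exp$ and the scaled Gibbs and modified Rodrigues parameterizations of $\SO(3)$. A \emph{reset} is a smooth matrix-valued function $T$, defined near $0$, with $T(0)=I$. We call the pair $(\rho,T)$ a \emph{design}.

If the error is $\rho(\zeta+w)$ and the estimate is moved by $\rho(\zeta)$, the new error coordinate $U(\zeta,w)$ is given by
\begin{equation}
\rho(U(\zeta,w))=\rho(\zeta)\inv\rho(\zeta+w).
\end{equation}
Since $U(0,w)=w$ and $U(\zeta,0)=0$,
\begin{equation}\label{eq:U}
U=J^\rho_\zeta w+B(\zeta,w)+\bigO\big(|\zeta||w|^2(|\zeta|+|w|)\big),
\end{equation}
where $J^\rho_0=I$, and $B$ is linear in $\zeta$ and quadratic in $w$. For $\rho=\exp$, the Baker--Campbell--Hausdorff (BCH) formula gives
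\begin{equation}\label{eq:BCH}
J_\zeta=I-\tfrac12\ad_\zeta+\tfrac16\ad_\zeta^2-\cdots,\quad B=\tfrac1{12}[w,[\zeta,w]].
\end{equation}
The matrix $J_\zeta$ is the right group Jacobian.

Seen from the covariance before the reset, the new error is
\begin{equation}
Y(\zeta,w):=T(\zeta)\inv U(\zeta,w).
\end{equation}
A linear filter would have $Y=w$. Let $Y_j$ be the Taylor term of $Y$ of total degree $j$, so that $Y_1=w$. The \emph{order} of the design is the least $a\ge1$ such that $Y_{a+1}(\zeta,w)\notin\Rf w$ for some $\zeta$ and some $w\neq0$. It is infinite if there is no such $a$. The design is \emph{exact} if there is a smooth scalar function $\nu$ with $\nu(0)=1$ such that
\begin{equation}\label{eq:exact}
Y(\zeta,w)=\frac{\nu(U(\zeta,w))}{\nu(\zeta+w)}\,w .
\end{equation}

\begin{lem}\label{lem:order}
The order is at least two if and only if, for some $\chi\in\Rf^n$,
\begin{equation}\label{eq:order2}
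T(\zeta)=(1+\chi\tp\zeta)J^\rho_\zeta+\bigO(|\zeta|^2).
\end{equation}
If the order is at least three, then $B(\zeta,w)=\beta(\zeta,w)w$ for a bilinear form $\beta$.
\end{lem}
\begin{proof}
The term $Y_2$ is the linear part of $J^\rho_\zeta-T(\zeta)$, applied to $w$. A matrix for which every vector is an eigenvector is scalar, which proves the first claim.

The term $Y_3$ is the sum of $B$ and a term linear in $w$. If $Y_3\in\Rf w$ for all $w\ne0$, scaling $w$ shows that $B\in\Rf w$. Hence $w_iB_j=w_jB_i$ for all components. The polynomial $B_i$ is therefore divisible by $w_i$, with a quotient that does not depend on $i$.
\end{proof}

\subsection{Linear Filtering Identities}
\begin{lem}\label{lem:lin}
Let $P$ and $N$ be positive definite. Set $S=CPC\tp+N$, $K=PC\tp S\inv$, $P^\oplus=(I-KC)P$ and $\zeta=Kz$. Then $\|\zeta\|_P\le\|z\|_S$ and, for every $x$,
\begin{equation}\label{eq:kal}
\|x-\zeta\|_{P^\oplus}^2+\|z\|_S^2=\|x\|_P^2+\|z-Cx\|_N^2 .
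\end{equation}
If $Q\succeq\sigma^2I$ and $t>0$, then
\begin{equation}\label{eq:prop}
(1+2t\sigma)\|x\|_{P+Q}^2\le\|x\|_P^2+t^2|x|^2 .
\end{equation}
\end{lem}
\begin{proof}
The first bound follows from $CPC\tp\preceq S$. Completing the square with $(P^\oplus)\inv=P\inv+C\tp N\inv C$ gives \eqref{eq:kal}. For \eqref{eq:prop}, let $u=(P+Q)\inv x$, so that $u\tp x=\|x\|^2_{P+Q}$. Then
\[
\|x\|_P^2\ge2u\tp x-u\tp Pu=u\tp x+u\tp Qu ,
\]
and $u\tp Qu+t^2|x|^2\ge2t\sigma|u||x|\ge2t\sigma\,u\tp x$.
\end{proof}

For $x\tp w>0$ and $t>0$, we also use the matrix
\begin{equation}
Z_t(x,w):=\frac{ww\tp}{x\tp w}+t\Big(I-\frac{xx\tp}{|x|^2}\Big).
\end{equation}
It is positive definite, maps $x$ to $w$, and has norm at most $t+|w|^2/x\tp w$.

\section{Extended Kalman Filters With a General Reset}\label{sec:filter}

\subsection{System and Filter}
Let $g_{k+1}=f_k(g_k)$ be the state transition between measurement instants. We assume that it is group-affine \cite{BB17,BB19}, that is,
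\[
f_k(\hat g)\inv f_k(g)=\Theta_k(\hat g\inv g)
\]
for an automorphism $\Theta_k$ of $G$. Let $F_k$ be the differential of $\Theta_k$ at the identity. The error coordinate is $x_k:=\rho\inv(\hat g_k\inv g_k)$. From each noise-free measurement and the current estimate, the filter forms an innovation $z_k$ and an output matrix $C_k$. It then runs Algorithm~\ref{alg}.

\begin{algorithm}[h]
\caption{EKF With Design $(\rho,T)$}\label{alg}
\begin{algorithmic}[0]
\State \textbf{Measurement update:}
\begin{align*}
S_k&=C_kP_kC_k\tp+N_k,& K_k&=P_kC_k\tp S_k\inv\\
\zeta_k&=K_kz_k,& P_k^\oplus&=(I-K_kC_k)P_k\\
\hat g_k^+&=\hat g_k\rho(\zeta_k),& P_k^+&=T(\zeta_k)P_k^\oplus T(\zeta_k)\tp
\end{align*}
\State \textbf{Propagation:}
\[
\hat g_{k+1}=f_k(\hat g_k^+),\qquad P_{k+1}=F_kP_k^+F_k\tp+Q_k
\]
\end{algorithmic}
\end{algorithm}

Take $\rho=\exp$. Then $T=I$ gives the left IEKF, and $T(\zeta)=\Ad_{\exp(-\zeta)}$ gives the right IEKF written in left coordinates. The choice $T(\zeta)=J_\zeta$ gives the LEKF of \cite{Maurer}, with $Q_k$ the process noise accumulated between measurements.

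\subsection{Assumptions}
There are constants $L\ge1$, $\delta_0>0$ and an integer $\ell\ge1$ such that the following hold for all $k$.
\begin{enumerate}
\item[(A1)] $|F_k|\le L$, $|F_k\inv|\le L$, and $\Theta_k(\rho(x))=\rho(F_kx)$ for $|x|\le\delta_0$.
\item[(A2)] There are matrices $C_k^*$, determined by the true trajectory, with $|C_k^*|\le L$ such that $|x_k|\le\delta_0$ implies
\[
|C_k-C_k^*|\le L|x_k|,\qquad|z_k-C_kx_k|\le L|x_k|^{1+m}.
\]
Here $m\in\{1,2,\infty\}$, and $m=\infty$ means $z_k=C_kx_k$.
\item[(A3)] With $\Phi_{j,k}:=F_{j-1}\cdots F_k$ and for all $x$,
\[
\textstyle\sum_{j=k}^{k+\ell-1}|C_j^*\Phi_{j,k}x|^2\ge|x|^2/L^2 .
\]
\end{enumerate}

The identity in (A1) always holds for $\rho=\exp$. It holds for every retraction when $f_k(g)=h_kgh_k'$ with $h_k,h_k'\in G$. An output map with bounded first and second derivatives near the trajectory satisfies (A2) with $m=1$. A \emph{group-valued measurement} $y_k=g_k$ is processed with $z_k=\rho\inv(\hat g_k\inv y_k)$ and $C_k=I$. It satisfies (A2) with $m=\infty$ and (A3) with $\ell=1$.

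A \emph{$\sigma$-tuning}, for $0<\sigma\le1$, is any sequence with
\begin{equation}
\sigma^2I\preceq Q_k\preceq I,\qquad\sigma^2I\preceq N_k\preceq I .
\end{equation}
Scaling $P_0$, $Q_k$ and $N_k$ by a common factor leaves the estimates unchanged, so the upper bounds are a normalization. The lower bound on $Q_k$ is imposed at every step, whereas \cite{BB17} imposes it over a window.

The \emph{convergence radius} $R(\sigma)$ is the supremum of the numbers $r$ with the following property. For $P_0=I$, every $\sigma$-tuning and every $|x_0|\le r$, the filter is well defined and $\hat g_k\inv g_k\to I$. All asymptotic statements about $R$ refer to $\sigma\to0$.

\section{A Guaranteed Region of Convergence}\label{sec:lower}

The Lyapunov function in this section is the usual one \cite{Song,Reif,BB17}. The new work lies in making every constant independent of $\sigma$. No bound on the computed covariance is assumed.

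\begin{thm}\label{thm:lower}
Let (A1)--(A3) hold, and choose $a$ in one of the following ways:
\begin{enumerate}
\item[(i)] $a=1$, for any design;
\item[(ii)] $a=2$, if \eqref{eq:order2} holds and $m\ge2$;
\item[(iii)] $a=\infty$, if the design is exact, $\nu\circ F_k=\nu$ near $0$ uniformly in $k$, and $m=\infty$. In this case $\sigma^{1/a}:=1$.
\end{enumerate}
There is $\gamma>0$ with the following property. For every $\sigma$, every $\sigma$-tuning and every $\sigma^2I\preceq P_0\preceq I$, the condition $\|x_0\|_{P_0}\le\gamma\sigma^{1/a}$ implies
\begin{equation}
P_k\preceq\gamma\inv I,\qquad\|x_k\|_{P_k}\le\gamma\inv e^{-\gamma\sigma k}\|x_0\|_{P_0}
\end{equation}
for all $k$. In particular, $R(\sigma)\gtrsim\sigma^{1/a}$.
\end{thm}
\begin{proof}
Set $\nu\equiv1$ in cases (i) and (ii). Define $w_k=x_k-\zeta_k$ and $x_k^+=U(\zeta_k,w_k)$, so that $x_{k+1}=F_kx_k^+$. Let
\begin{align*}
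v_k&=\|x_k\|_{P_k}^2,&V_k&=v_k/\nu(x_k)^2,\\
d_k&=\|z_k\|_{S_k}^2,&s_k&=|x_k|^2+d_k .
\end{align*}

\emph{Step 1: the covariance.} Suppose that $T(\zeta_j)-I$ and $C_j-C_j^*$ are smaller than a suitable constant for $k\le j<k+\ell$. By continuity and (A3), the pair $(F_jT(\zeta_j),C_j)$ then has an observability Gramian of at least $I/(4L^2)$ on this window.

Regard these matrices as fixed. Then $P_{k+\ell}$ is the Kalman prediction covariance of the corresponding linear system with noise covariances $Q_j,N_j\preceq I$. It is dominated by the error covariance of any other linear estimator. Use the least-squares estimate of the state at time $k$ from the $\ell$ outputs, propagated forward. Its error does not involve that state, so $P_{k+\ell}\preceq p_1I$ for a constant $p_1\ge1$, whatever $P_k$ is.

Within the window, $|P_{j+1}|\le4L^2|P_j|+1$. We set $p:=(5L^2)^\ell p_1$.

\emph{Step 2: one update.} Call time $k$ \emph{good} if
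\begin{equation}\label{eq:good}
P_k\preceq pI,\qquad v_k\le\varepsilon^2\sigma^{2/a}.
\end{equation}
The small constant $\varepsilon$ is fixed last. Implied constants may depend on $p$ but not on $\varepsilon$. Let $k$ be good, and drop the index.

We have $|x|^2\le pv$. Hence (A2) and $m\ge a$ give $\|z-Cx\|_N^2\lesssim\varepsilon^2|x|^2$. By Lemma~\ref{lem:lin},
\begin{equation}\label{eq:w}
\|w\|_{P^\oplus}^2=v-d+\bigO(\varepsilon^2|x|^2),\qquad|\zeta|^2\le pd .
\end{equation}
It follows that $(|\zeta|+|w|)^2\lesssim s\lesssim v$. For small $\varepsilon$, all maps are therefore evaluated in their domains, and the smallness condition of Step~1 holds. Also, $\frac12\le\nu\le2$ at $x$ and at $x^+$. Since $P$ and $N$ are at least $\sigma^2I$, we have $|(P^\oplus)\inv|\lesssim\sigma^{-2}$.

Note that $\|x^+\|_{P^+}=\|Y(\zeta,w)\|_{P^\oplus}$. In cases (i) and (ii), \eqref{eq:U} and \eqref{eq:order2} give
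\[
Y=\lambda w+E,\qquad|E|\lesssim(|\zeta|+|w|)^{a+1},
\]
where $\lambda=1$ in (i) and $|\lambda-1|\lesssim|\zeta|$ in (ii). By \eqref{eq:good},
\[
\sqrt v\,\|E\|_{P^\oplus}\lesssim s\,v^{a/2}/\sigma\le\varepsilon s ,
\]
and hence also $\|E\|^2_{P^\oplus}\lesssim\varepsilon s$. In case (ii), moreover,
\[
|\lambda-1|\,v\lesssim\sqrt d\;\varepsilon\sqrt{\sigma v}\le\varepsilon(d+\sigma v).
\]
Together with \eqref{eq:w}, these bounds yield
\begin{equation}\label{eq:upd}
\frac{\|x^+\|_{P^+}^2}{\nu(x^+)^2}\le V-\frac d4+\bigO\big(\varepsilon(s+\sigma V)\big).
\end{equation}
In case (iii), \eqref{eq:kal} and \eqref{eq:exact} show that the left side equals $V-d/\nu(x)^2$, so \eqref{eq:upd} holds there too.

By \eqref{eq:U},
\begin{equation}\label{eq:inj}
x_{k+1}=F_kx_k+\bigO(\sqrt{d_k}),
\end{equation}
so $|x_{k+1}|^2\lesssim s_k$. Apply \eqref{eq:prop} to $F_kP_k^+F_k\tp$ and $x_{k+1}$, with $0<t\le1$. This gives, for a constant $c_1$,
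\begin{equation}\label{eq:step}
\begin{aligned}
(1+2t\sigma)V_{k+1}\le{}&(1+c_1\varepsilon\sigma)V_k\\
&-\tfrac14d_k+c_1(\varepsilon+t^2)s_k .
\end{aligned}
\end{equation}
In particular, $V_{k+1}\le c_2V_k$ for a constant $c_2\ge1$.

\emph{Step 3: one window.} Suppose that the times $k,\dots,k+\ell-1$ are good, and let all sums range over them. Put $D=\sum_j\sqrt{d_j}$. By \eqref{eq:inj}, $x_j=\Phi_{j,k}x_k+\bigO(D)$. Since $S_j$ is bounded, (A2) gives $|C_j^*x_j|\lesssim\sqrt{d_j}+\varepsilon|x_j|$. Thus (A3) implies
\[
\textstyle\sum_j|x_j|\lesssim|x_k|+D\lesssim D+\varepsilon\sum_j|x_j| .
\]
For small $\varepsilon$, we obtain $\sum_js_j\le c_3\sum_jd_j$ for a constant $c_3$.

Choose $t$, and then $\varepsilon$, such that $c_1c_3(\varepsilon+t^2)\le\frac14$ and $c_1\varepsilon\le t/2$. Summing \eqref{eq:step} over the window gives $(1+2t\sigma)V_{k+\ell}\le(1+t\sigma/2)V_k$. Hence
\begin{equation}\label{eq:window}
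V_{k+\ell}\le V_k/(1+t\sigma).
\end{equation}

\emph{Step 4: induction.} Take $\gamma$ so small that $16c_2^\ell\gamma^2\le\varepsilon^2$. Suppose that $P_k\preceq p_1I$ and $V_k\le V_0$, as is true for $k=0$. Steps~1 and~2 show, one time after another, that $k,\dots,k+\ell-1$ are good. Step~1 and \eqref{eq:window} then restore the hypothesis at time $k+\ell$. Iterating \eqref{eq:window} and decreasing $\gamma$ completes the proof.
\end{proof}

\section{Divergence Outside the Guaranteed Region}\label{sec:upper}

We now show that the order of a design limits its radius. One update makes the covariance thin in some direction, and the nonlinearity leaves an error of size $r^{a+1}$ in that direction. A second update converts it into an error much larger than $r$. Two further updates restore the initial configuration at a larger scale.

Throughout this section, (A1) holds and the measurements are group-valued. Set $\omega:=1/(64L^4)$. All corrections will be small enough that $|T^{\pm1}|\le2$. We use two observations.
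\begin{enumerate}
\item[(O1)] Let $P_k=I$ and $\sigma^2I\preceq W\preceq\omega I$. Then $N_k=W(I-W)\inv$ is admissible in a $\sigma$-tuning, and it gives $P_k^\oplus=W$ and $w_k=Wx_k$.
\item[(O2)] Let $P_k^\oplus\preceq8L^2\omega I$ and $\sigma^2\le\frac12$. Then $Q_k=I-F_kP_k^+F_k\tp$ is admissible, and it gives $P_{k+1}=I$.
\end{enumerate}

\begin{lem}\label{lem:steer}
There is $\kappa>0$ such that, for each $\kappa'\in(0,\kappa)$, the following holds for all sufficiently small $\sigma$ and $|x_k|>0$. If $P_k=I$ and $\kappa'|x_k|\le|x'|\le\kappa|x_k|$, then two admissible steps give $P_{k+2}=I$ and $x_{k+2}\in\{x',-x'\}$.
\end{lem}
\begin{proof}
Let $\alpha=1/(2L^2)$. Consider first a single step from $P=I$ and a small error $x$. We claim that the posterior error can be made equal to any $x^+$ for which
\begin{equation}\label{eq:cone}
x\tp x^+\ge\alpha|x||x^+|,\qquad|x|\lesssim|x^+|\le\tfrac{\alpha\omega}6|x| .
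\end{equation}
The required correction is $\zeta=\rho\inv(\rho(x)\rho(x^+)\inv)$. It satisfies $w:=x-\zeta=x^++\bigO(|x|^2)$. Thus $x\tp w\ge\frac\alpha2|x||w|$, and $t:=|w|/|x|$ satisfies $1\lesssim t\le\alpha\omega/3$.

The matrix $W=Z_t(x,w)$ has norm at most $3t/\alpha\le\omega$. Since $W/t$ depends continuously on the directions of $x$ and $w$ alone, the eigenvalues of $W$ are bounded below. For small $\sigma$, (O1) and (O2) prove the claim.

Now set $\kappa=(\alpha\omega/(6L))^2$. Let $x''=\pm F_{k+1}\inv x'$, with the sign chosen such that $x_k\tp F_k\tp x''\ge0$. Take $x_k^+$ along the bisector of $x_k$ and $F_k\tp x''$, with length $\frac{\alpha\omega}6|x_k|$. It makes an angle of at most $\pi/4$ with both vectors. Hence \eqref{eq:cone} holds for $(x_k,x_k^+)$, and
\[
x_{k+1}\tp x''=(x_k^+)\tp F_k\tp x''\ge\frac{|x_{k+1}||x''|}{\sqrt2L^2}.
\]
By the choice of $\kappa$, \eqref{eq:cone} also holds for $(x_{k+1},x'')$. Taking $x_{k+1}^+=x''$ completes the proof.
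\end{proof}

\begin{thm}\label{thm:upper}
Let (A1) hold, let the measurements be group-valued, and let the design have finite order $a$. There is $\delta>0$ with the following property. For every sufficiently small $\sigma$, there are a $\sigma$-tuning and an initial error $|x_0|\lesssim\sigma^{1/a}$ such that, with $P_0=I$, we have $|x_k|=\delta$ for infinitely many $k$. In particular, $R(\sigma)\lesssim\sigma^{1/a}$.
\end{thm}
\begin{proof}
The pairs $(x,w)$ for which $w$ and $Y_{a+1}(x-w,w)$ are linearly independent form a dense open cone. Choose such a pair $(\bar x,\bar w)$ with $|\bar x|=1$ and $\bar x\tp\bar w>2|\bar w|^2/\omega$. Choose a unit vector $u\perp\bar w$ with
\[
\theta:=|u\tp Y_{a+1}(\bar x-\bar w,\bar w)|>0,
\]
and put $\Pi=I-uu\tp$. Let $W_0$ be the matrix $Z_{\omega/2}(\Pi\bar x,\bar w)$ formed in the subspace $u^\perp$, extended by $W_0u=0$. It is positive definite on $u^\perp$, and it satisfies $W_0\preceq\omega\Pi$ and $W_0\bar x=\bar w$.

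Let $M\ge1$ be a constant to be fixed below. Suppose that
\begin{equation}\label{eq:start}
P_k=I,\quad x_k=\pm r\bar x,\quad(16L^3M\sigma)^{1/a}\le r\le\delta,
\end{equation}
where $\delta$ is small in terms of $M$. Until $M$ is fixed, implied constants do not depend on it.

\emph{First update.} Apply (O1) with $W=W_0+\sigma^2uu\tp$. Then $w_k=\pm r\bar w+\bigO(\sigma^2r)$. Write $Y=Y(\zeta_k,w_k)$. The terms $Y_j(\bar x-\bar w,\bar w)$ with $j\le a$ are parallel to $\bar w$, hence orthogonal to $u$. Since $\sigma^2r\le r^{a+2}$, Taylor's theorem gives
\begin{equation}\label{eq:defect}
|Y|\lesssim r,\qquad|u\tp Y|=\theta r^{a+1}+\bigO(r^{a+2}).
\end{equation}
With $H=F_kT(\zeta_k)$, we have $x_{k+1}=HY$ and $|H^{\pm1}|\le2L$.

\emph{Second update.} Take a unit vector $u'\perp u$, and define
\[
\eta=\frac{r^a}M,\quad\Delta=\eta uu\tp+\Pi,\quad\Lambda=I+\tfrac12(uu'^{\mathsf T}+u'u\tp).
\]
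Choose
\[
Q_k=H(2\omega\Delta^2-W)H\tp,\quad N_{k+1}=2\omega H\Delta\Lambda\Delta H\tp .
\]
By \eqref{eq:start}, $\omega\eta^2\ge4L^2\sigma^2$. Both matrices therefore lie between $\omega\eta^2I/(4L^2)\succeq\sigma^2I$ and $12L^2\omega I\preceq I$, so they are admissible. They give $P_{k+1}=2\omega H\Delta^2H\tp$ and
\[
\zeta_{k+1}=H\Delta(I+\Lambda)\inv\Delta\inv Y .
\]
We have $\Delta\inv Y=(u\tp Y/\eta)u+\Pi Y$ and $(I+\Lambda)\inv u=(8u-2u')/15$. Hence
\[
\zeta_{k+1}=-\frac{2\,u\tp Y}{15\,\eta}Hu'+\bigO(r).
\]
By \eqref{eq:defect}, $|u\tp Y|/\eta\asymp Mr$. For large $M$, both $\zeta_{k+1}$ and $w_{k+1}$ thus have norm $\asymp Mr$. If $M\delta$ is small, \eqref{eq:U} gives
\[
c_4Mr\le|x_{k+2}|\le c_5Mr
\]
with positive constants independent of $M$. Since $P_{k+1}^\oplus\preceq P_{k+1}\preceq8L^2\omega I$, we can use (O2) to obtain $P_{k+2}=I$.

\emph{Third and fourth updates.} Fix a large $M$ with $\kappa c_4M\ge2$, and then fix $\delta$. Apply Lemma~\ref{lem:steer} with $\kappa'=1/(c_5M)$. It gives $P_{k+4}=I$ and $x_{k+4}=\pm\min(2r,\delta)\bar x$, so \eqref{eq:start} holds again.

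Start from $r=(16L^3M\sigma)^{1/a}$ and repeat this cycle. The data are deterministic, so the construction defines a fixed $\sigma$-tuning. For it, $|x_{4i}|=\delta$ for all large $i$.
\end{proof}

\section{Classification of Resets and Groups}\label{sec:class}

We say that $\lieg$ is of \emph{associative type} if it is isomorphic to $\ker\tau$ with the commutator bracket, where $A$ is a real associative algebra with unit and $\tau:A\to\Rf$ is linear with $\tau(1)=1$ and $\tau(xy)=\tau(yx)$. Examples are $\mathfrak{so}(3)$, from the quaternions, $\mathfrak{se}(2)$, from the planar dual quaternions, and $\mathfrak{sl}(q)$, from the matrices.

The relation between resets and connections is developed in \cite{GeConn}. The link between flat invariant affine or projective structures and algebras is classical \cite{Medina,Agaoka}. We prove the form of it that we need.

\begin{lem}\label{lem:alg}
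If a retraction satisfies $B(\zeta,w)=\beta(\zeta,w)w$ for a bilinear form $\beta$, then $\beta$ is symmetric and $\lieg$ is of associative type.
\end{lem}
\begin{proof}
Let $\nabla$ be the left-invariant connection whose Christoffel symbols $\Gamma$, in the chart $\rho\inv$, vanish at the identity. It is torsion-free. Conjugations are linear in this chart, so they preserve $\nabla$. For left-invariant fields, write $x\cdot y=\mathcal L_xy:=\nabla_xy$. The two properties read
\begin{equation}\label{eq:conn}
x\cdot y-y\cdot x=[x,y],\qquad[\ad_x,\mathcal L_y]=\mathcal L_{[x,y]} .
\end{equation}

We compute the curvature $\mathcal R$ in two ways. The map $\zeta+w\mapsto U(\zeta,w)$ is a left translation, so it preserves $\nabla$, and it sends $\zeta$ to $0$. Therefore $\Gamma_\zeta=(J^\rho_\zeta)\inv\partial_w^2U(\zeta,0)$, and \eqref{eq:U} gives
\[
\Gamma_\zeta(y,z)=\beta(\zeta,y)z+\beta(\zeta,z)y+\bigO(|\zeta|^2).
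\]
At the identity, it follows that
\begin{equation}\label{eq:curv}
\begin{aligned}
\mathcal R(x,y)z={}&(\beta(x,y)-\beta(y,x))z\\
&+\beta(x,z)y-\beta(y,z)x .
\end{aligned}
\end{equation}
On the other hand, \eqref{eq:conn} gives
\[
\mathcal R(x,y)=[\mathcal L_x,\mathcal L_y]-\mathcal L_{[x,y]}=[\mathcal L_x-\ad_x,\mathcal L_y].
\]
This commutator has zero trace, while \eqref{eq:curv} gives the trace $(n+1)(\beta(x,y)-\beta(y,x))$. Hence $\beta$ is symmetric. Since $(\mathcal L_x-\ad_x)z=z\cdot x$, comparing the two formulas yields
\begin{equation}\label{eq:assoc}
(y\cdot z)\cdot x+\beta(y,z)x=y\cdot(z\cdot x)+\beta(z,x)y .
\end{equation}

On $A=\Rf1\oplus\lieg$, with unit $1$, define $xy=\beta(x,y)1+x\cdot y$ for $x,y\in\lieg$. By \eqref{eq:assoc}, every associator $\{x,y,z\}:=(xy)z-x(yz)$ is a scalar. Every bilinear product satisfies
\begin{multline*}
w\{x,y,z\}+\{w,x,y\}z\\=\{wx,y,z\}-\{w,xy,z\}+\{w,x,yz\}.
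\end{multline*}
For $w,x,y,z\in\lieg$, the left side lies in $\lieg$ and the right side is a scalar, so both vanish. Choosing $w$ linearly independent of $z\ne0$ gives $\{x,y,z\}=0$. Thus $A$ is associative. The scalar part $\tau$ satisfies $\tau(xy)=\tau(yx)$, and the commutator on $\ker\tau=\lieg$ is the original bracket by \eqref{eq:conn}.
\end{proof}

The first main theorem determines the radius of the IEKF and the LEKF. For $\rho=\exp$, condition \eqref{eq:order2} reads
\begin{equation}\label{eq:half}
T(\zeta)=(1+\chi\tp\zeta)I-\tfrac12\ad_\zeta+\bigO(|\zeta|^2).
\end{equation}

\begin{thm}\label{thm:exp}
Let $\rho=\exp$, let (A1) hold, and let the measurements be group-valued.
\begin{enumerate}
\item[(i)] If \eqref{eq:half} holds for no $\chi$, then $R(\sigma)\asymp\sigma$. This includes the left and right IEKF on every nonabelian group.
\item[(ii)] If \eqref{eq:half} holds and $[\lieg,[\lieg,\lieg]]\ne0$, then $R(\sigma)\asymp\sqrt\sigma$. This includes the LEKF on every such group.
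\item[(iii)] If $[\lieg,[\lieg,\lieg]]=0$, the LEKF has $R(\sigma)\gtrsim1$.
\end{enumerate}
\end{thm}
\begin{proof}
In (i), the order is one by Lemma~\ref{lem:order}, and Theorems~\ref{thm:lower} and~\ref{thm:upper} apply. For either IEKF, \eqref{eq:half} would force each $\ad_\zeta$ to be scalar. Since $\ad_\zeta\zeta=0$, the group would be abelian.

In (ii), it suffices to show that the order is not greater than two. Otherwise, Lemmas~\ref{lem:order} and~\ref{lem:alg} and \eqref{eq:BCH} give $\frac1{12}[w,[\zeta,w]]=\beta(\zeta,w)w$ with $\beta$ symmetric. Taking $\zeta=w$ shows that $\beta=0$. The map $[x,[y,z]]$ is then alternating, and the Jacobi identity gives $3[x,[y,z]]=0$. This is a contradiction.

In (iii), the BCH formula gives $U=J_\zeta w$. The design is exact with $\nu\equiv1$, and Theorem~\ref{thm:lower}(iii) applies.
\end{proof}

The equivalence proof in \cite{Maurer} rests on the identity $\Ad_{\exp(\zeta)}T(\zeta)=T(-\zeta)$ for $T=J$. For any reset, the linear part of this identity is \eqref{eq:half} with $\chi=0$. The term that removes the dependence on handedness is therefore also the term that enlarges the radius.

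The second main theorem decides whether a different design can do better.

\begin{thm}\label{thm:gap}
Let the measurements be group-valued.
\begin{enumerate}
\item[(i)] If $\lieg$ is of associative type, there is an exact design. It has $R(\sigma)\gtrsim1$ for all dynamics $f_k(g)=h_kgh_k'$ with $F_k$ and $F_k\inv$ bounded.
\item[(ii)] Otherwise, every design has $R(\sigma)\lesssim\sqrt\sigma$ for all dynamics satisfying (A1), and the LEKF attains this order.
\item[(iii)] The Lie algebra of $\SE_q(3)$ is not of associative type for any $q\ge1$.
\end{enumerate}
\end{thm}
\begin{proof}
(i) Write $\lieg=\ker\tau\subset A$ and $\pi(y)=y-\tau(y)1$. With $\Exp$ and $\Log$ taken in $A$, define
\begin{gather*}
\psi(x)=\pi(\Log(1+x)),\qquad\nu(x)=e^{\tau(\Log(1+x))},\\
T(\zeta)w=\nu(\zeta)\,\pi\big((1+\zeta)\inv w\big).
\end{gather*}
Since $G$ is connected, each $\Ad_h$ is a conjugation in $A$. Hence $\rho=\exp\circ\,\psi$ is a retraction, and $\nu$ is $\Ad$-invariant.

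We have $1+x=\nu(x)\Exp\psi(x)$. The BCH series is the same in $A$ as in $G$. Therefore
\[
\frac{1+U}{\nu(U)}=\frac{\nu(\zeta)}{\nu(\zeta+w)}\big(1+(1+\zeta)\inv w\big).
\]
Applying $\pi$ gives \eqref{eq:exact}, and Theorem~\ref{thm:lower}(iii) applies.

(ii) By Lemmas~\ref{lem:order} and~\ref{lem:alg}, every design has order one or two. Theorem~\ref{thm:upper} gives the upper bound, and Theorem~\ref{thm:lower}(ii) gives the lower bound for the LEKF.

(iii) Suppose that $\lieg=\ker\tau\subset A$. Let $e_1,e_2,e_3$ be the rotation generators, with $[e_1,e_2]=e_3$ cyclically. The group $\SO(3)$ acts on $A$ by automorphisms, and $A\cong\Rf\oplus(\Rf^3)^{q+1}$ as a representation.

The symmetric square of $\Rf^3$ is the sum of a trivial and a five-dimensional irreducible representation. The equivariant map $(x,y)\mapsto xy+yx$ on the rotation generators must vanish on the latter. Hence $e_ie_j+e_je_i=2\mu\delta_{ij}$ for a scalar $\mu$. Then $e_3=2e_1e_2$ and $e_2=2e_3e_1=-4\mu e_2$. It follows that $e_3^2=\mu=-\frac14$.

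Let $y\ne0$ be a translation along the third axis. The product $e_3y$ is fixed by the rotations about that axis. It is also fixed by the half turn about the first axis, which reverses both factors. Only the scalars in $A$ are fixed by all these rotations. Thus $y=-4e_3(e_3y)\in\Rf e_3$, which is a contradiction.
\end{proof}

On $\SO(3)$, the retraction in part (i) is the Gibbs parameterization. The idea of tailoring a reset to obtain a convergence proof on that group goes back to \cite{Reynolds}. Parts (ii) and (iii) show that no choice of retraction and reset gives a tuning-independent radius on $\SE(3)$ or $\SE_2(3)$.

\section{Case Study}\label{sec:case}

Throughout this section, $\rho=\exp$.

\subsection{Invariant Vector Measurements}
For a left-invariant output $y=gb$ with $b$ known, put $u=b$ and $\hat u=\hat g\inv y$. For a right-invariant output $y=g\inv b$, put $u=y$ and $\hat u=\hat g\inv b$. In both cases $\hat u=\exp(x)u$, and the innovation is $z=\hat u-u$. We assume that $u$ is bounded.

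The usual output matrices $\xi\mapsto\xi^\wedge u$ and $\xi\mapsto\xi^\wedge\hat u$ satisfy (A2) with $m=1$. The midpoint matrix
\begin{equation}\label{eq:mid}
C\xi=\tfrac12\xi^\wedge(u+\hat u)
\end{equation}
is the equivariant output approximation of \cite{EqF}. It satisfies (A2) with $m=2$, because $e^X-I-\frac12X(I+e^X)=\bigO(|X|^3)$. Outputs of both kinds may be stacked.

Consider bias-free inertial navigation on $\SE_2(3)$, which is group-affine \cite{BB17}. Let the inertial signals and the sampling intervals be bounded, so that (A1) holds. Let the aiding be any combination of bounded invariant outputs that satisfies (A3). Theorem~\ref{thm:lower} then gives $R\gtrsim\sigma$ for the LEKF as stated in \cite{Maurer}, and $R\gtrsim\sqrt\sigma$ once \eqref{eq:mid} is used. In general, the reset alone does not give the larger radius.

\begin{prop}\label{prop:vec}
Let (A1) hold, and let the basis of $\lieg$ be orthonormal in the Frobenius inner product. Suppose that $(\bar x^\wedge)^2\notin\lieg$ for some unit vector $\bar x$, as on $\SO(3)$ and $\SE_q(3)$. Let all columns of $g$ be measured, with $z=\hat g\inv g-I$ and $C\xi=\xi^\wedge$. Then $R(\sigma)\asymp\sigma$ for every reset.
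\end{prop}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}(i). For the upper bound, split the output space as $\lieg\oplus\lieg^\perp$. The first component of $z$ is $\tilde z=x+\bigO(|x|^2)$. With $P=I$ and $N=\diag(W(I-W)\inv,I)$, we get $\zeta=(I-W)\tilde z$. Lemma~\ref{lem:steer} therefore holds with the same proof, using $Z_t(\tilde z,\tilde z-\zeta)$.

Choose unit vectors $u\in\lieg^\perp$ and $u'\in\lieg$, with $u$ not orthogonal to $(\bar x^\wedge)^2$. Assume \eqref{eq:start} with $a=1$, so that $|u\tp z_k|\asymp r^2$. Define $\eta=r/M$, $\Delta$ and $\Lambda$ on the output space as in the proof of Theorem~\ref{thm:upper}. The matrix $N_k=\omega\Delta\Lambda\Delta$ is admissible. Since $\Delta C=C$,
\[
\zeta_k=C\tp(CC\tp+\omega\Lambda)\inv\Delta\inv z_k .
\]
The vector $C\tp(CC\tp+\omega\Lambda)\inv u$ is a nonzero multiple of $u'$. Hence $|x_{k+1}|\asymp Mr$ for large $M$ and small $Mr$. Moreover, $P_k^\oplus\preceq\frac32\omega I$, so (O2) applies. The cycle is completed by Lemma~\ref{lem:steer}, as before.
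\end{proof}

\subsection{A Spinning Body With Constant Tuning}
The tunings in Theorem~\ref{thm:upper} vary with time. The separation between the IEKF and the LEKF also occurs with constant ones.

Let $G=\SO(3)$ and $g_{k+1}=g_kb$, where $b$ is the positive quarter turn about the third axis. Then $F=b\tp$. Let the attitude be measured. For small $s>0$, set $\Delta=\diag(1,1,s)$ and
\[
x=(s,0,-3s^2),\qquad\zeta=\log\big(\exp(x)\exp(-bx)\big).
\]
The BCH formula gives $\zeta=x-bx-\frac12x\times bx+\bigO(s^3)$. As $s\to0$,
\begin{align*}
\tilde\zeta&:=(s\Delta)\inv\zeta\to(1,-1,-\tfrac12),\\
\tilde w&:=(s\Delta)\inv(x-\zeta)\to(0,1,-\tfrac52).
\end{align*}
The limits have inner product $\frac14>0$. Hence $\Lambda:=Z_1(\tilde w,\tilde\zeta)$ is defined for small $s$ and has a positive definite limit. Choose
\begin{gather*}
P_0=\mu\Delta^2,\qquad N=\mu\Delta\Lambda\inv\Delta,\\
Q=\mu\Delta\big(I-F(I+\Lambda)\inv F\tp\big)\Delta .
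\end{gather*}
For a small constant $\mu$, these matrices lie between $\sigma^2I$ and $I$ with $\sigma\asymp s$.

Since $F$ commutes with $\Delta$, the left IEKF has $P_k=P_0$ and $K_k=\Delta(I+\Lambda\inv)\inv\Delta\inv$ for all $k$. From $\Lambda\tilde w=\tilde\zeta$ we get $K_kx=\zeta$. If the error before an update is $x$, the error after it is $bx$, and propagation returns it to $x$. The left IEKF thus has a spurious equilibrium at a distance $\asymp\sigma$ from the true state.

On the other hand, $\|x\|_{P_0}\asymp\sigma$, which is much smaller than $\sqrt\sigma$. By Theorem~\ref{thm:lower}(ii), for small $s$ the LEKF converges exponentially from the same initial condition with the same tuning.

\section{Conclusions and Future Work}\label{sec:concl}

Under (A1)--(A3) and uniformly positive definite tunings, a covariance reset preserves the local exponential convergence of the IEKF. With group-valued measurements, the full-order reset also enlarges the worst-case radius from order $\sigma$ to at least order $\sqrt\sigma$ on every nonabelian group. On $\SE(3)$ and $\SE_2(3)$, no equivariant retraction and reset improve on that order. With invariant vector measurements, the midpoint output matrix secures the same guarantee.

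These results concern noise-free data and the worst tuning in a class. A particular tuning may have a much larger region of convergence. The exponents do not separate the first-order reset from the full-order one, since both satisfy \eqref{eq:half}. Inertial navigation with sensor biases is not group-affine and is not covered. Iterated updates and filters with additional states lie outside Algorithm~\ref{alg}, and their radii remain to be determined.

\begin{thebibliography}{99}
\bibitem{BB17} A. Barrau and S. Bonnabel, ``The invariant extended Kalman filter as a stable observer,'' \emph{IEEE Trans. Autom. Control}, vol. 62, no. 4, 2017.
\bibitem{Bourmaud} G. Bourmaud, R. M\'egret, A. Giremus, and Y. Berthoumieu, ``Discrete extended Kalman filter on Lie groups,'' in \emph{Proc. EUSIPCO}, 2013.
\bibitem{Gill} R. Gill, M. W. Mueller, and R. D'Andrea, ``Full-order solution to the attitude reset problem for Kalman filtering of attitudes,'' \emph{J. Guid. Control Dyn.}, vol. 43, no. 7, 2020.
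\bibitem{Maurer} F. G. Maurer, E. A. Basso, H. M. Schmidt-Didlaukies, and T. H. Bryne, ``Equivalence of left- and right-invariant extended Kalman filters on matrix Lie groups,'' arXiv:2506.01514, 2025.
\bibitem{Ge} Y. Ge, G. Delama, M. Scheiber, A. Fornasier, P. van Goor, S. Weiss, and R. Mahony, ``The difference between the left and right invariant extended Kalman filter,'' arXiv:2507.04568, 2025.
\bibitem{Song} Y. Song and J. W. Grizzle, ``The extended Kalman filter as a local asymptotic observer for discrete-time nonlinear systems,'' \emph{J. Math. Syst. Estim. Control}, vol. 5, no. 1, 1995.
\bibitem{Reif} K. Reif, S. G\"unther, E. Yaz, and R. Unbehauen, ``Stochastic stability of the discrete-time extended Kalman filter,'' \emph{IEEE Trans. Autom. Control}, vol. 44, no. 4, 1999.
\bibitem{Reynolds} R. G. Reynolds, ``Asymptotically optimal attitude filtering with guaranteed convergence,'' \emph{J. Guid. Control Dyn.}, vol. 31, no. 1, 2008.
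\bibitem{Liu} C. Liu and Y. Shen, ``Global observer design for a class of linear observed systems on groups,'' arXiv:2507.18493, 2025.
\bibitem{BB19} A. Barrau and S. Bonnabel, ``Linear observed systems on groups,'' \emph{Syst. Control Lett.}, vol. 129, 2019.
\bibitem{GeConn} Y. Ge, P. van Goor, and R. Mahony, ``The geometry of extended Kalman filters on manifolds with affine connection,'' arXiv:2506.05728, 2025.
\bibitem{Medina} A. Medina Perea, ``Flat left-invariant connections adapted to the automorphism structure of a Lie group,'' \emph{J. Differential Geom.}, vol. 16, 1981.
\bibitem{Agaoka} Y. Agaoka, ``Invariant flat projective structures on homogeneous spaces,'' \emph{Hokkaido Math. J.}, vol. 11, 1982.
\bibitem{EqF} P. van Goor, T. Hamel, and R. Mahony, ``Equivariant filter (EqF),'' \emph{IEEE Trans. Autom. Control}, vol. 68, no. 6, 2023.
\end{thebibliography}

\end{document}
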